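# The Cost of Depth in Learning Hidden Contact Networks from Non-Stationary Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a contact network can be learned by monitoring only $m$ of its nodes during a susceptible–infected–susceptible (SIS) epidemic with unknown, time-varying baseline infection rates. We assume bounded degrees and rates, Lipschitz baselines with time average at least $\gamma$, and incoming weights at each node that are $\gamma$-separated from zero and from one another. We show that the whole network within $r$ steps upstream of the monitored nodes, including hidden nodes and edges between them, can be recovered after observation time $\gamma^{-e^{O(r)}}\log(2m)$. We also show that the doubly exponential dependence on depth is necessary: for small $\gamma$, every estimator needs time $\gamma^{-e^{\Omega(r)}}\log(2m)$. The lower bound uses baselines that sometimes vanish. It holds at every depth for repeated outbreaks, and for a single trajectory until the factor multiplying $\log(2m)$ reaches $e^{\Omega(1/\gamma)}$.

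## I. Introduction

Surveillance of a spreading process usually covers a small part of the population. A change in the infection rate of a monitored node then has two explanations. An unmonitored contact may have changed state, or the environment may have changed. Any method that learns the unmonitored part of the network has to tell these apart.

Mossel and Sridhar [1] showed that short sequences of events can separate interactions from a changing environment. They recover the edges between observed nodes of a sparse, non-stationary Hawkes process in polylogarithmic observation time. They also conjecture that such methods apply more broadly, and mention spreading processes. Their algorithm tolerates hidden nodes but does not reconstruct them. We ask whether the hidden nodes can themselves be found, and how deep into the network one can see.

*Contributions.* We answer both questions for SIS epidemics with bounded degrees and rates, separated incoming weights, and Lipschitz baselines that are positive on average. Let $\gamma$ bound the separation and the average baselines from below.

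Our first result is an algorithm that reconstructs the weighted, directed network to depth $r$. It is told neither the number of hidden nodes nor the baselines, and it needs no mixing or subcriticality assumption. For fixed parameters it uses observation time $O(\log 2m)$, whatever the size of the network. With $r$ large enough, one monitored node reveals the entire network upstream of it.

The time required is doubly exponential in $r$, and our second result shows that this is unavoidable. For small fixed $\gamma$, the depth that can be recovered from $T$ outbreaks seen at one node is $\Theta(\log\log T)$. For a single trajectory, we prove the same lower bound on the time up to a ceiling of $e^{\Omega(1/\gamma)}\log(2m)$. The obstacle is the unknown environment: with known baselines, our hard networks can be distinguished using $e^{O(r\log r)}$ outbreaks.

The algorithm rests on a recursion. Two quick flips of a node measure the infection pressure on it. A jump in that pressure is a flip of one of its contacts, and the size of the jump says which one. A signed count of observed flip sequences can therefore stand in for a flip of a hidden node, and the construction can be repeated from there.

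The lower bound also has a recursive form. Suppose two hypotheses give laws at distance $\xi$ for the path of some node. We show that smooth random baselines can reduce the distance to $\xi^{1+c}$ at the next node downstream.

*Related work.* Guarantees for learning networks from cascades go back to [2], [3], where all nodes are observed. Logarithmic observation time is optimal for fully observed, stationary, sparse and weakly coupled Hawkes networks [4]. Lokhov [5] estimates spreading parameters on a known graph from partial observations, and asks for conditions under which hidden nodes can be detected and an unknown network recovered. Shen et al. [6] locate hidden sources empirically. We know of no earlier finite-time guarantee for reconstructing the hidden part of an SIS network.

Our algorithm is closest to work on learning from Glauber dynamics [7]–[9]. Gaitonde, Moitra and Mossel recover the edges among observed sites when other sites are hidden [8, Cor. 4.11]. In [9] they use the fact that a flip followed by its reversal measures a product of two rates. We take that idea from them, and the use of rate jumps against a smooth background from [1]. The new step is to iterate these measurements through unobserved nodes. Learning a large system through one site has also been studied for quantum Hamiltonians, where the observer controls that site [10], [11].

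The lower bound follows the tradition of building two priors by polynomial approximation [12], and uses the classical trade-off in extrapolating analytic functions [13].

*Notation.* For $x\in\{0,1\}^V$, let $x^j$ be $x$ with coordinate $j$ flipped, and let $\nabla_jf(x)=f(x^j)-f(x)$. We identify a function with the operator that multiplies by it. Operator norms are induced by the supremum norm, and $[A,A']=AA'-A'A$. For a polynomial $q$, $\|q\|$ is the sum of the absolute values of its coefficients. The letter $C$ denotes constants that depend only on the parameters $d$ and $B$ below and may change from line to line.

*Organization.* Section II gives the model and the two theorems. Section III develops the algorithm, and Section IV analyzes it. Section V proves the lower bound, and Section VI lists open problems. The supporting lemmas are proved in the Appendix.

## II. Models and results

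### A. The non-stationary SIS process

Let $V$ be a finite set. The weight $w_{ij}\ge0$ is the rate at which an infected node $j$ transmits to $i$, and $w_{ii}=0$. If $w_{ij}>0$, we draw an edge $j\to i$ and call $j$ a *parent* of $i$. Cycles and symmetric weights are allowed.

In the state $x\in\{0,1\}^V$, node $i$ is infected if $x_i=1$. The *infection pressure* on $i$ is
$$\lambda_i(x,t)=\mu_i(t)+\sum_j w_{ij}x_j,$$
where the baseline $\mu_i$ is an unknown deterministic function. A healthy node becomes infected at rate $\lambda_i$, and an infected node recovers at rate $1$. Thus the process $X(t)$ flips coordinate $i$ at rate
$$\rho_i(x,t)=x_i+(1-x_i)\lambda_i(x,t).$$

We observe a set $O$ of $m$ nodes during $[0,T)$, where $T$ is a positive integer. We consider two kinds of data:

- A *single trajectory* starts from an arbitrary state and runs without interruption.
- With *repeated outbreaks*, all nodes are reset to healthy at each integer time.

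Fix $d\ge1$, $B\ge1$ and $\gamma\in(0,1/2]$.

**Assumption 1 (Sparsity).** All in-degrees and out-degrees are at most $d$, and all weights are at most $B$.

**Assumption 2 (Baselines).** Each $\mu_i$ takes values in $[0,B]$, is $B$-Lipschitz, and satisfies $\frac1T\int_0^T\mu_i\ge\gamma$. With repeated outbreaks, the Lipschitz condition is required only within each outbreak.

The baselines may vanish for long periods. Some regularity is essential, however. Suppose a hidden node $j$ has no parents and one child $i$. If baselines could jump, we could delete $j$ and add a sample path of $w_{ij}X_j$ to $\mu_i$ without changing the law of the data.

**Assumption 3 (Separation).** For each $i$, the weights $w_{ij}$ of the parents of $i$ are at least $\gamma$ and differ pairwise by at least $\gamma$.

This assumption cannot simply be dropped, even for constant baselines. Let the only observed node have no children and two parents $j,j'$ of equal weight. In one network, $j$ and $j'$ both have baseline $2$ and infect each other at rate $1$. In another, their baselines are $3$ and $1$, and the only edge between them is $j\to j'$, of weight $2$. In both, $X_j+X_{j'}$ is a birth–death chain with birth rates $4,3$ and death rates $1,2$. The two networks therefore give the same observed law.

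### B. Recovering the hidden network

Let $G_r$ be the weighted directed graph formed by $O$ and all directed walks of length at most $r$ that end in $O$. Hidden nodes have no names. We therefore say that an estimator *recovers $G_r$ to accuracy $\varepsilon$* if its output is isomorphic to $G_r$, by a map that fixes every node of $O$ and changes each weight by at most $\varepsilon$.

**Theorem 1.** *There is a constant $C=C(d,B)$ with the following property. Let $r\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and put $H=(\gamma\varepsilon)^{-C^r}$. Under Assumptions 1–3, for either kind of data, if*
$$T\ge H\log(m/\delta),$$
*then Algorithm 1 recovers $G_r$ to accuracy $\varepsilon$ with probability at least $1-\delta$. It reads the observed states on a time grid of spacing at least $1/H$ and uses at most $Hm^2T$ arithmetic operations.*

The next theorem shows that the exponent of $1/\gamma$ must grow exponentially with depth, and that no finite amount of extra smoothness prevents this.

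**Theorem 2.** *For every integer $k\ge1$ there is $c=c(k)>0$ with the following property. Let $\gamma\le c$ and $r,m\ge1$. Suppose that*
$$T\le\gamma^{-c(1+c)^r}\log(2m)\qquad\text{for repeated outbreaks,}$$
*or that*
$$T\le\min\{\gamma^{-c(1+c)^r},\,e^{c/\gamma}\}\log(2m)\qquad\text{for a single trajectory.}$$
*Then every estimator, even one that sees the observed paths in continuous time, misidentifies the unweighted graph $G_r$ with probability at least $1-e^{-\sqrt m/6}$ on some instance with $m$ observed nodes. The instance satisfies Assumptions 1–3 with $d=B=1$, and the first $k$ derivatives of its baselines are bounded by $1$ (within each outbreak, in the first case).*

The failure probability in Theorem 2 exceeds $1/7$ already for $m=1$. So fix $d,B,\varepsilon$ and a small $\gamma$, and observe one node during $T$ outbreaks. The largest depth that can be recovered with probability $0.9$ on all instances is $\Theta(\log\log T)$.

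## III. Estimation algorithm

### A. Analysis of pairs of flips

Define the *flip operator* of node $i$ by
$$F_i(t)g(x)=\rho_i(x,t)\,g(x^i).$$
The generator of the process is $\mathcal L_t=\sum_i(F_i(t)-\rho_i(\cdot,t))$. We write $P_{t,t'}g(x)=\mathbb E[g(X(t'))\mid X(t)=x]$, and often omit time arguments.

One of two consecutive flips of $i$ is an infection and the other is a recovery. Since $\lambda_i$ does not depend on $x_i$,
$$F_i^2=\lambda_i. \tag{1}$$
So a pair of flips measures the pressure on $i$ and restores the state. This lets us place the measurement inside a longer sequence.

To make this precise, define a *probe* $S$ of duration $\tau$ to be a fixed real function of the observed states at the grid times in $[t,t+\tau]$. It can be run from any starting time $t$, provided the interval contains no reset after $t$. Its operator is
$$K^S_tg(x)=\mathbb E[S\,g(X(t+\tau))\mid X(t)=x].$$
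We say that $S$ *emulates* a family of operators $A=(A_t)$ *with error $\eta$* if
$$\|K_t^S-A_tP_{t,t+\tau}\|\le\eta\quad\text{for all }t.$$
Taking $g=1$ shows that the conditional mean of $S$ is then within $\eta$ of $(A_t1)(X(t))$.

The concatenation $SS'$ runs $S$, then runs $S'$, and multiplies their values. By the Markov property, $K_t^{SS'}=K_t^SK_{t+\tau}^{S'}$. A *pause* is a probe with constant value $1$. Appending a pause does not increase the error of a probe.

### B. Isolating a hidden node

A flip of $j$ changes the pressure on $i$ by $\nabla_j\lambda_i=\pm w_{ij}$. For a finite set $U$ of positive numbers and $u\in U$, define
$$q_U(z)=z^2\prod_{v\in U}(z^2-v^2)^2,\qquad p_{U,u}(z)=\frac{z^2}{u^2}\prod_{v\in U\setminus\{u\}}\frac{z^2-v^2}{u^2-v^2}.$$
Let $U_i$ be the set of weights entering $i$. The nonnegative polynomial $q_U$ vanishes on $U_i$ exactly when $U\supseteq U_i$, and we use it to find $U_i$. The second polynomial then selects one parent $j$:
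$$p_{U_i,w_{ij}}(\nabla_l\lambda_i)=\mathbf 1\{l=j\}\quad\text{for all }l\in V. \tag{2}$$
Hence $\sum_l p_{U_i,w_{ij}}(\nabla_l\lambda_i)F_l=F_j$.

We emulate sums of this form by measuring the pressure before and after a short pause. The baseline moves by $O(s)$ during a pause of length $s$. Our polynomials vanish to second order at zero, so this drift contributes $O(s^2)$, while flips contribute at order $s$.

Here is the construction. Put $D=4d+2$. Let $R,R'$ be probes of duration at most $2\eta$, and let $q$ be a polynomial in two variables whose monomials have total degree between $2$ and $D$. Expand $q(y-z,y'-z')$ into terms $a\,z^\alpha z'^{\alpha'}y^\beta y'^{\beta'}$. For each term, concatenate:

1. $\alpha$ copies of $R$ and $\alpha'$ copies of $R'$, extended by a pause to duration $2D\eta$;
2. a pause of length $\sqrt\eta$;
3. $\beta$ copies of $R$ and $\beta'$ copies of $R'$, extended to duration $2D\eta$.

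The *filter* $\Phi_\eta(R,R';q)$ is the sum of these probes with weights $a/\sqrt\eta$. We omit $R'$ when $q$ has one variable.

### C. Algorithm description

Let $C_1=C_1(d,B)$ be a large constant, and let $\eta_r$ be the largest power of $1/16$ that is at most $(\gamma\varepsilon)^{C_1}$. Set
$$\eta_{\ell-1}=\eta_\ell^{10d}\quad(1\le\ell\le r),\qquad\Delta=\eta_r^{1/4}.$$
The grid has spacing $\eta_0^2$, and every duration below is a multiple of it. For a probe $S$, let $\overline S$ be its average value over the starting times $0,\Delta,\dots,T-\Delta$.

A *candidate set at level $\ell$* is a set of at most $d$ points of $\sqrt{\eta_\ell}\,\mathbb Z\cap[\gamma/2,B]$ that are pairwise at least $\gamma/2$ apart. The algorithm creates *labels* $(R,p,S)$. The pair $(R,p)$ recognizes the flips of a node, and $S$ emulates its flip operator.

**Algorithm 1 (Recovering the hidden network).**

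*Input:* the observed states and $d,B,\gamma,\varepsilon,r$. *Output:* a weighted directed graph.

1. For each $i\in O$, create a label at level $0$ with
$$R=X_i(t),\qquad p(z)=z^2,\qquad S=\eta_0^{-2}\,\mathbf 1\{X_i(t+\eta_0^2)\ne X_i(t)\}.$$
2. For $\ell=0,\dots,r-1$, and for each label at level $\ell$ with third entry $S$:
   - Choose a candidate set $U$ of smallest cardinality such that $\overline{\Phi_{\eta_\ell}(SS;q_U)}\le\eta_\ell^{1/3}$. Stop if there is none.
   - For each $u\in U$, create the label $\big(SS,\ p_{U,u},\ \Phi_{\eta_\ell}(SS;p_{U,u})\big)$ at level $\ell+1$. Draw an edge of weight $u$ from it to the current label.
3. Merge any two labels $(R,p,S)$ and $(R',p',S')$ for which
$$\overline{\Phi_{\eta_{r-1}}(R,R';p(z)p'(z'))}\ge\frac{\gamma}{4B}.$$
4. Return the merged graph, keeping one copy of each edge.

Step 2 explores walks backwards from each observed node, using only that node's data. Step 3 detects when two walks start at the same node, which is how cycles and shared contacts are found.

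## IV. Analysis of Algorithm 1

We use three lemmas. The first starts the recursion and gives the approximate form of (1).

**Lemma 1.** *(a) For $i\in O$ and $s\le1$, the probe $s^{-1}\mathbf 1\{X_i(t+s)\ne X_i(t)\}$ emulates $F_i$ with error $Cs$.*

*(b) There is $C_0=C_0(d,B)$ such that, for any $i\in V$, if $S$ has duration at most $\eta\le1$ and emulates $F_i$ with error $\eta$, then $SS$ emulates $\lambda_i$ with error $C_0\eta$.*

The second lemma shows that filters work as intended.

**Lemma 2.** *Let each of $f,f'$ be a coordinate function or an infection pressure. Suppose $R,R'$ have duration at most $2\eta$ and emulate $f,f'$ with error $C_0\eta$, where $\eta\le1$. Then $\Phi_\eta(R,R';q)$ emulates*
$$\sum_j q(\nabla_jf,\nabla_jf')\,F_j$$
*with error $C\|q\|\sqrt\eta$.*

Both lemmas are proved in Appendix B. Their error bounds do not involve the magnitudes of the probes, which are very large. This is why each level changes the accuracy only by a fixed power. The magnitudes matter only for concentration.

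**Lemma 3.** *If the constant $C$ in Theorem 1 is large enough, then the following holds with probability at least $1-\delta$. For every probe $S$ that Algorithm 1 could average, under any choices of candidate sets, $\overline S$ is within $\eta_0$ of the average of $(K_t^S1)(X(t))$ over $t=0,\Delta,\dots,T-\Delta$.*

The proof is in Appendix C.

*Proof of Theorem 1.* We work on the event of Lemma 3. Choose $C_1$ so large that every factor of the form $C\gamma^{-C}$ below is at most $\eta_r^{-1/(40d)}$. The constants in these factors do not depend on the level.

Let $a_j$ be the average of $\rho_j(X(t),t)$ over the starting times. We have $\rho_j\ge\min(1,\mu_j)\ge\mu_j/B$, so Assumption 2 gives
$$\frac{\gamma}{2B}\le\frac{\gamma-B\Delta}{B}\le a_j\le C. \tag{3}$$
Since $F_j1=\rho_j$, a probe that emulates $F_j$ has average close to $a_j$.

We prove the following by induction on $\ell$. The labels at level $\ell$ correspond bijectively to the directed walks of length $\ell$ ending in $O$. If the walk starts at $i$, then the label's probe $S$ has duration at most $\eta_\ell$ and emulates $F_i$ with error $\eta_\ell$.

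Lemma 1(a) gives the case $\ell=0$. Now take a label at level $\ell<r$ whose walk starts at $i$, and write $\eta=\eta_\ell$.

*Finding the weights.* By Lemmas 1(b), 2 and 3, every candidate set $U$ satisfies
$$\Big|\overline{\Phi_\eta(SS;q_U)}-\sum_ja_j\,q_U(w_{ij})\Big|\le C\sqrt\eta\le\tfrac12\eta^{1/3}. \tag{4}$$
Rounding the elements of $U_i$ down to multiples of $\sqrt\eta$ gives a candidate set for which the sum in (4) is at most $C\eta$. This set passes the test in Step 2. Hence the chosen set has $|U|\le|U_i|$.

For the chosen set, the sum in (4) is at most $2\eta^{1/3}$, and its terms are nonnegative. Let $j$ be a parent of $i$. Using (3) and $w_{ij}\ge\gamma$, we get
$$\prod_{u\in U}(w_{ij}-u)^2\le C\gamma^{-2d-3}\eta^{1/3}\le\eta^{1/4}.$$
So $U$ is nonempty, and some $u\in U$ satisfies
$$|u-w_{ij}|\le\eta^{1/(8d)}\le\min(\varepsilon,\gamma/4). \tag{5}$$
By Assumption 3, different parents need different points $u$. Since $|U|\le|U_i|$, this matches $U$ bijectively with the parents of $i$.

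*Passing to a parent.* Let $u$ be matched with $j$. The polynomial $p_{U,u}$ has at most $d$ denominators, each of absolute value at least $\gamma^2/4$. With (5), this gives
$$\|p_{U,u}\|\le C\gamma^{-2d},\qquad\|p_{U,u}-p_{U_i,w_{ij}}\|\le C\gamma^{-2d-2}\eta^{1/(8d)}. \tag{6}$$
By Lemma 2 and (2), the probe $\Phi_\eta(SS;p_{U,u})$ emulates $F_j$ with error
$$C\gamma^{-2d-2}\eta^{1/(8d)}\le\eta^{1/(10d)}=\eta_{\ell+1}.$$
Its duration is $\sqrt\eta+4D\eta\le\eta_{\ell+1}$. This completes the induction.

*Merging labels.* Take a label $(R,p,S)$ whose walk starts at $j$. The probe $R$ has duration at most $2\eta_{r-1}$ and emulates, with error $C_0\eta_{r-1}$, a function $f$ that is a coordinate or a pressure. There is also a polynomial $p^*$ with $p^*(\nabla_lf)=\mathbf 1\{l=j\}$ for all $l$. At level $0$ we have $p=p^*$, and at other levels (6) bounds $p-p^*$.

For a second label, whose walk starts at $j'$,
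$$\sum_lp^*(\nabla_lf)\,p'^*(\nabla_lf')\,F_l=\mathbf 1\{j=j'\}F_j.$$
By Lemmas 2 and 3, the average in Step 3 therefore differs from $a_j\mathbf 1\{j=j'\}$ by at most
$$C\gamma^{-4d-2}\eta_{r-1}^{1/(8d)}\le\eta_r<\frac{\gamma}{4B}.$$
By (3), the labels are merged exactly when $j=j'$. Together with (5), this shows that the algorithm recovers $G_r$ to accuracy $\varepsilon$.

*Computation.* There are at most $m(d+1)^r$ labels, and at most $\eta_0^{-d}$ candidate sets at each level. One evaluation of a probe takes $C^r$ operations, and there are $T/\Delta$ starting times. Since $\eta_0=\eta_r^{(10d)^r}$, the bounds on the grid spacing and the running time follow. ∎

## V. The lower bound

Fix $k$. Constants in this section and in Appendix D depend only on $k$. Let $\kappa$ be a smooth probability density on $\mathbb R$ that is positive exactly on $(0,1)$. Let $w_*\le1/140$ be a small constant, specified in Appendix D.

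Consider the directed path $0\to1\to\cdots\to r$, in which only node $r$ is observed. The first edge has weight $\theta\gamma$, where $\theta\in\{0,1\}$, and all others have weight $w_*$. The graph $G_r$ determines $\theta$. The next lemma shows that random baselines can hide $\theta$ almost completely.

**Lemma 4.** *There is $c_0>0$ such that the following holds for all sufficiently small $\gamma$ and all $r\ge1$. Put $\xi_r=\gamma^{(1+c_0)^{r-1}/2}$. There are probability measures $\pi^0,\pi^1$ on baseline vectors $(\mu_0,\dots,\mu_r)$ with these properties.*

*(a) All baselines are nonnegative $C^k$ functions on $\mathbb R$ that vanish on $(-\infty,0]$. Their derivatives of orders $0,\dots,k$ are bounded by $1$.*

*(b) With probability at least $19/20$, all baselines equal $w_*\kappa$.*

*(c) For $s\ge1$, the probability that some baseline is nonzero after time $s$ is at most $e^{-s/4}$.*

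*(d) Start all nodes healthy, and draw the baselines from $\pi^\theta$ when the first edge has weight $\theta\gamma$. The two resulting laws of the path of node $r$ on $[0,\infty)$ have total variation distance at most $\xi_r$.*

The proof, in Appendix D, adds one node at a time. The path of a parent has jumps, so it is not a permitted baseline. We place it at $z=1$ in an analytic family of functions that are smooth for small $z\ge0$. Extrapolating to $z=1$ expresses its effect, up to a small error, as a signed mixture of the effects of smooth baselines. We then give the positive part of the mixture to one hypothesis and the negative part to the other.

*Proof of Theorem 2.* We first consider one path. Divide time into *seasons*, and draw the baselines independently from $\pi^\theta$ in each. Independently for each season, couple the two experiments of Lemma 4(d) so that the observed paths agree with probability at least $1-\xi_r$.

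For repeated outbreaks, a season is one outbreak, and we restrict the experiment to $[0,1)$. Call a season *matched* if the observed paths agree. A season is unmatched with probability at most $\xi:=\xi_r$.

For a single trajectory, use $\lceil T/L\rceil$ seasons of length $L=\lfloor w_*/(2\gamma)\rfloor$. Shorten the path to length $r'=\min(r,L)$; the graph $G_r$ still determines $\theta$. If the baselines drawn for a season do not vanish after time $L/2$, replace them by zero. The concatenated baselines then satisfy the bounds in (a).

In this case, call a season *matched* if the observed paths agree, no replacement is made, and both epidemics are extinct at time $L$. Once the baselines vanish, the expected number of infected nodes decays at rate at least $1-w_*$. By (c), a season is therefore unmatched with probability at most
$$\xi_{r'}+2e^{-L/8}+2(L+1)e^{-L/4}\le\xi_r+e^{-L/9}=:\xi,$$
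for small $\gamma$. Each trajectory uses its coupled outbreak in a season if it enters that season all healthy and its baselines were not replaced. Otherwise it uses fresh randomness. Both trajectories then have the correct law, and their observations agree if all seasons are matched.

The rest of the argument covers both kinds of data. We may assume $\xi\le1/2$. Call a season *typical* if all baselines drawn under both hypotheses equal $w_*\kappa$. Given that all seasons are matched, each is atypical with probability at most $1/5$, by (b). Let $E$ be the event that all seasons are matched and at least half are typical. There are at most $T$ seasons, so Markov's inequality gives
$$\mathbb P(E)\ge\tfrac12(1-\xi)^T\ge\tfrac12e^{-2\xi T}.$$
For $c$ small enough, the hypothesis on $T$ implies $T\le\log(2m)/(4\xi)$. Hence $\mathbb P(E)\ge1/(3\sqrt m)$.

On $E$, every baseline has time average at least $w_*/2$ for repeated outbreaks, and at least $w_*/(2L)$ for a single trajectory. Both bounds are at least $\gamma$. Modify each prior so that any draw violating Assumption 2 is replaced by the baselines that equal $w_*\kappa$ in every season. This changes nothing on $E$. We obtain two priors on permitted instances whose observed laws share a common part of mass at least $1/(3\sqrt m)$. If $\theta$ is uniform, any guess of it is wrong with probability at least $1/(6\sqrt m)$.

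Finally, take $m$ disjoint paths with independent bits and baselines. The posterior of the bits is a product measure. So the probability of guessing all of them is at most
$$\Big(1-\frac1{6\sqrt m}\Big)^m\le e^{-\sqrt m/6}.$$
Some deterministic instance is at least as hard as this average. ∎

For comparison, suppose all baselines are known to equal $w_*\kappa$ in every outbreak. Couple the two hypotheses monotonically, and consider the following event. Node $0$ is infected before time $1/2$, no other spontaneous infection or recovery occurs before time $1$, and the edges transmit in $r$ consecutive equal subintervals of $[1/2,1)$. This event has probability at least $\gamma(c'/r)^r$ for a constant $c'>0$. On it, node $r$ becomes infected only if $\theta=1$. By Hoeffding's inequality, $O\big(\gamma^{-2}(r/c')^{2r}\log(2m)\big)$ outbreaks reveal all the bits with probability $0.9$. The second exponential in Theorem 2 is thus caused by the unknown environment.

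## VI. Conclusion

Under Assumptions 1–3, short sequences of observed events reveal the hidden part of an SIS network to any prescribed depth. The required time is logarithmic in the number of monitored nodes and doubly exponential in the depth. For repeated outbreaks and small $\gamma$, both dependences are necessary.

Three questions remain. Our single-trajectory lower bound stops growing at $e^{c/\gamma}\log(2m)$, and both lower bounds use baselines that sometimes vanish; we do not know whether these restrictions can be removed. We also do not know whether unknown constant baselines permit a singly exponential dependence on depth. Finally, identity (1) uses recoveries, so an extension to the Hawkes model of [1] needs another way to measure a rate without disturbing the state.

## References

[1] E. Mossel and A. Sridhar, "Detecting mutual excitations in non-stationary Hawkes processes," arXiv:2601.11717, 2026.

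[2] P. Netrapalli and S. Sanghavi, "Learning the graph of epidemic cascades," *SIGMETRICS*, 2012.

[3] B. Abrahao, F. Chierichetti, R. Kleinberg and A. Panconesi, "Trace complexity of network inference," *KDD*, 2013.

[4] J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmanić, "On minimal observation time for recovering latent Hawkes networks," arXiv:2605.08400, 2026.

[5] A. Y. Lokhov, "Reconstructing parameters of spreading models from partial observations," arXiv:1608.08698, 2016.

[6] Z. Shen, W.-X. Wang, Y. Fan, Z. Di and Y.-C. Lai, "Reconstructing propagation networks with natural diversity and identifying hidden sources," arXiv:1407.4451, 2014.

[7] G. Bresler, D. Gamarnik and D. Shah, "Learning graphical models from the Glauber dynamics," arXiv:1410.7659, 2014.

[8] J. Gaitonde, A. Moitra and E. Mossel, "Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics," arXiv:2409.05284, 2024.

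[9] J. Gaitonde, A. Moitra and E. Mossel, "Better models and algorithms for learning Ising models from dynamics," arXiv:2507.15173, 2025.

[10] D. Burgarth, K. Maruyama and F. Nori, "Coupling strength estimation for spin chains despite restricted access," *Phys. Rev. A*, vol. 79, 2009.

[11] S. Chen, J. Cotler and H.-Y. Huang, "Quantum probe tomography," arXiv:2510.08499, 2025.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

## Appendix

### A. Preliminary results

Call a family $(A_t)$ *local* if it is a sum of at most $C$ products of at most $C$ factors. Each factor must be a constant of size at most $C$, a coordinate $x_i$, a pressure $\lambda_i(\cdot,t)$, or a flip operator $F_i(t)$.

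Differentiating $P_{t,u}AP_{u,t'}$ in $u$ gives, for any fixed operator $A$,
$$P_{t,t'}A-AP_{t,t'}=\int_t^{t'}P_{t,u}[\mathcal L_u,A]P_{u,t'}\,du. \tag{7}$$

**Lemma 5.** *If $(A_t)$ is local, then $\|P_{t,t'}A_{t'}-A_tP_{t,t'}\|\le C(t'-t)$. Moreover, if $S,S'$ emulate local families $A,A'$ with errors and durations $O(\eta)$, where $\eta\le1$, then $SS'$ emulates $AA'$ with error $O(\eta)$.*

*Proof.* Each factor has norm at most $C$ and is $C$-Lipschitz in time. The summand $F_j-\rho_j$ of the generator commutes with $x_i$, $\lambda_i$ and $F_i$ unless $j$ is $i$, a parent of $i$, or a child of $i$. At most $2d+1$ summands remain, so each factor has a commutator with $\mathcal L_u$ of norm at most $C$. The product rule gives
$$\|[\mathcal L_u,A_t]\|\le C,\qquad\|A_{t'}-A_t\|\le C(t'-t).$$
The first claim follows from (7), since transition operators have norm $1$.

For the second claim, let $\tau,\tau'$ be the durations. Then
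$$K_t^SK^{S'}_{t+\tau}=A_tP_{t,t+\tau}A'_{t+\tau}P_{t+\tau,t+\tau+\tau'}+O(\eta)=A_tA'_tP_{t,t+\tau+\tau'}+O(\eta),$$
where the last step uses the first claim. ∎

The next lemma describes a filter with exact access to $f$ and $f'$.

**Lemma 6.** *Let $f,f',q$ be as in Lemma 2, and let $s\le1$. Write $I=f(X(t+s),t+s)-f(X(t),t)$, and define $I'$ in the same way from $f'$. Set*
$$\mathcal G_tg(x)=s^{-1}\mathbb E[q(I,I')\,g(X(t+s))\mid X(t)=x],\qquad\Gamma_t=\sum_jq(\nabla_jf,\nabla_jf')F_j(t).$$
*Then $\|\mathcal G_t-\Gamma_tP_{t,t+s}\|\le C\|q\|s$.*

*Proof.* By linearity, take $q$ to be a monomial with coefficient $1$. Fix $x$, $t$ and a function $g$ with $|g|\le1$. Let $J$ be the set of at most $2d$ coordinates on which $f$ or $f'$ depends. Put
$$\varphi(y)=q\big(f(y,t)-f(x,t),\ f'(y,t)-f'(x,t)\big).$$

We always have $|q(I,I')-\varphi(X(t+s))|\le Cs$. If no node of $J$ flips, then $\varphi(X(t+s))=0$ and $|I|,|I'|\le Bs$. Since $q$ has degree at least $2$, the difference is then at most $Cs^2$. Some node of $J$ flips with probability at most $Cs$. Therefore
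$$s\,\mathcal G_tg(x)=P_{t,t+s}(\varphi g)(x)+O(s^2).$$

As $\varphi(x)=0$, the main term equals $[P_{t,t+s},\varphi]g(x)$. The family
$$[\mathcal L_u,\varphi]=\sum_{j\in J}(\nabla_j\varphi)F_j(u)$$
is local. By (7) and Lemma 5,
$$[P_{t,t+s},\varphi]=s\sum_{j\in J}(\nabla_j\varphi)F_j(t)\,P_{t,t+s}+O(s^2).$$
Apply this to $g$ and evaluate at $x$, where $\nabla_j\varphi(x)=q(\nabla_jf(x),\nabla_jf'(x))$. All errors are uniform in $x$, $t$ and $g$. ∎

### B. Analysis of probes: Proofs of Lemmas 1 and 2

Lemma 1(a) is Lemma 6 with $f=x_i$ and $q(z)=z^2$. Lemma 1(b) follows from Lemma 5 and (1).

For Lemma 2, assume by scaling that $\|q\|=1$. Put $s=\sqrt\eta$ and $\tau=2D\eta$, and let
$$t_1=t+\tau,\qquad t_2=t_1+s,\qquad t_3=t_2+\tau.$$
Consider one term of the filter, and write $\phi=f^\alpha f'^{\alpha'}$ and $\psi=f^\beta f'^{\beta'}$. By Lemma 5, its first and third blocks emulate $\phi$ and $\psi$ with error $C\eta$. Its operator is therefore
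$$\phi_tP_{t,t_2}\psi_{t_2}P_{t_2,t_3}+O(\eta)=P_{t,t_1}\big(\phi_{t_1}P_{t_1,t_2}\psi_{t_2}\big)P_{t_2,t_3}+O(\eta).$$

Sum over the terms with weights $a/s$. The expressions in parentheses add up to $\mathcal G_{t_1}$, and $\sum|a|\le2^D$. So the operator of the filter is
$$P_{t,t_1}\mathcal G_{t_1}P_{t_2,t_3}+O(\eta/s).$$
Lemma 6 replaces $\mathcal G_{t_1}$ by $\Gamma_{t_1}P_{t_1,t_2}$ at a cost of $O(s)$. Lemma 5 then moves $\Gamma$ to the front at a cost of $O(\tau)$. The result is $\Gamma_tP_{t,t_3}+O(\sqrt\eta)$. ∎

### C. Concentration: Proof of Lemma 3

The algorithm chooses its probes adaptively, but from a fixed finite family. A label is determined by an observed node and at most $r$ pairs $(U,u)$. Hence the family has at most $m^2\eta_0^{-Cr}$ members. All of them have duration at most $\eta_r<\Delta$.

Candidate sets are separated, so every polynomial used has $\|q\|\le C\gamma^{-4d}$. Put $M_0=\eta_0^{-2}$ and $M_{\ell+1}=M_\ell^{2D+1}$. Suppose the probes $S$ up to level $\ell$ are bounded by $M_\ell$. Then any filter built from them is bounded by
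$$2^D\|q\|\,\eta_0^{-1/2}M_\ell^{2D}\le M_{\ell+1}.$$
By induction, every member of the family is bounded by $M_r=\eta_0^{-2(2D+1)^r}$.

Fix a member $S$. Its values at successive starting times, minus their conditional means $(K_t^S1)(X(t))$, are martingale differences bounded by $2M_r$. This also holds for repeated outbreaks, because $1/\Delta$ is an integer and no probe crosses a reset. There are at least $T$ starting times. By Azuma's inequality, the average difference exceeds $\eta_0$ in absolute value with probability at most
$$2\exp\big(-T\eta_0^2/(8M_r^2)\big).$$
Both $1/\eta_0$ and $M_r$ are at most $(\gamma\varepsilon)^{-C^r}$. A union bound over the family proves the lemma. ∎

### D. Hiding a distant edge: Proof of Lemma 4

*A norm on laws of paths.* Let $\Omega$ be the set of indicator functions $x$ of finite unions of bounded intervals $[a,b)\subset[0,\infty)$. Let $n(x)$ be the number of component intervals, $|x|$ their total length, and $\operatorname{end}(x)$ the last endpoint. All three are $0$ when $x=0$. For a complex measure $\nu$ on $\Omega$, put
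$$W(x)=\exp\Big(n(x)+\frac{|x|+\operatorname{end}(x)}4\Big),\qquad\|\nu\|_W=\int W\,d|\nu|.$$
This norm dominates total variation.

Let $\Pi_{t_1,\dots,t_a}$ be the law of the path of an initially healthy node that receives infection attempts at times $t_1,\dots,t_a$ and recovers at rate $1$. For a complex function $y\in L^1[0,s]$, define
$$Q(y)=e^{-\int y}\sum_{a\ge0}\frac1{a!}\int y(t_1)\cdots y(t_a)\,\Pi_{t_1,\dots,t_a}\,dt_1\cdots dt_a.$$
If $y\ge0$, this is the law of the node under pressure $y$. On a directed path there is no feedback. So a node with baseline $\mu$ and incoming weight $w$ has conditional law $Q(\mu+wx)$ given the path $x$ of its parent.

Under $\Pi_{t_1,\dots,t_a}$ there are at most $a$ infections. Their total length is at most a sum $Y$ of $a$ independent standard exponentials, and the last one ends by time $s+Y$. Thus $W$ has mean at most $e^{a+s/4}\,\mathbb Ee^{Y/2}=(2e)^ae^{s/4}$. Since $1+2e<7$,
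$$\|Q(y)\|_W\le\exp(7\|y\|_1+s/4). \tag{8}$$
The same estimate shows that the series converges uniformly on bounded subsets of $L^1[0,s]$. Hence $Q$ is analytic there.

*An analytic family of smoothings.* Let $\kappa_j(t)=2^j\kappa(2^jt)$. For $x\in\Omega$, set
$$x^{(z)}=x+(1-z)\sum_{j\ge0}z^j(\kappa_j*x-x).$$
The path $x$ has $2n(x)$ jumps, so $\|\kappa_j*x-x\|_1\le2n(x)2^{-j}$. The series is therefore analytic in $|z|<2$, with values in $L^1[0,\operatorname{end}(x)+1]$. Also,
$$x^{(1)}=x,\qquad\|x^{(z)}\|_1\le|x|+20\,n(x)\quad\text{for }|z|\le3/2.$$
Write $y_{z,x}=w_*(\kappa+x^{(z)})$. Since $w_*\le1/140$, (8) gives
$$\|Q(y_{z,x})\|_W\le2W(x)\quad\text{for }|z|\le3/2. \tag{9}$$

Put $z_*=2^{-k-1}$. For real $z\in[0,z_*]$,
$$x^{(z)}=(1-z)\sum_{j\ge0}z^j\,\kappa_j*x.$$
This function is nonnegative and vanishes on $(-\infty,0]$. For $0\le i\le k$, its $i$th derivative is bounded by $\|\kappa^{(i)}\|_1\sum_j(2^iz)^j\le2\|\kappa^{(i)}\|_1$, uniformly in $x$. We fix $w_*$ so small that every such $y_{z,x}$ satisfies property (a).

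*Extrapolation.* For $N\ge1$, let $z_i=iz_*/N$ for $0\le i\le N$. Let $b_i$ be the value at $1$ of the $i$th Lagrange basis polynomial for these points. With $\Lambda=2e/z_*$,
$$\sum_i|b_i|\le\sum_i\frac{(N/z_*)^N}{i!\,(N-i)!}\le\Lambda^N. \tag{10}$$
Let $\Psi$ be analytic in $|z|<3/2$, continuous on the closed disc, and bounded there by $M$. Put $\omega(z)=\prod_i(z-z_i)$. The residue theorem gives Hermite's formula
$$\Psi(1)-\sum_ib_i\Psi(z_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3/2}\frac{\omega(1)}{\omega(\zeta)}\,\frac{\Psi(\zeta)}{\zeta-1}\,d\zeta.$$
We have $|\omega(1)|\le1$, and $|\omega(\zeta)|\ge(5/4)^{N+1}$ on the contour. Hence
$$\Big\|\Psi(1)-\sum_ib_i\Psi(z_i)\Big\|\le3M(4/5)^{N+1}. \tag{11}$$
This holds for measure-valued $\Psi$ in the norm $\|\cdot\|_W$, by testing against functions bounded by $W$. We set $c_0=\log(5/4)/(4\log\Lambda)$.

*The induction.* We construct priors $\pi_\ell^0,\pi_\ell^1$ on $(\mu_0,\dots,\mu_\ell)$ for which the laws $\nu_\ell^0,\nu_\ell^1$ of node $\ell$ satisfy
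$$\|\nu_\ell^1-\nu_\ell^0\|_W\le\xi_\ell.$$

For $\ell=1$, give both nodes the baseline $w_*\kappa$. The function
$$\zeta\mapsto\int Q(w_*\kappa+\zeta x)\,Q(w_*\kappa)(dx)$$
is analytic for $|\zeta|<w_*$, and by (8) its norm there is at most $4$. Its values at $0$ and $\gamma$ are $\nu_1^0$ and $\nu_1^1$. By the Schwarz lemma, they differ by at most $8\gamma/w_*\le\sqrt\gamma=\xi_1$.

Suppose the priors at level $\ell$ have been built. Write $\nu=\nu^1_\ell-\nu^0_\ell$ and $\xi=\xi_\ell$, and define
$$\Psi(z)=\int Q(y_{z,x})\,\nu(dx),\qquad N=\Big\lfloor\frac{\log(1/\xi)}{2\log\Lambda}\Big\rfloor.$$
By (9) and dominated convergence, (11) applies with $M=2\xi$. For small $\gamma$ we have $N\ge1$ and
$$\Big\|\Psi(1)-\sum_ib_i\Psi(z_i)\Big\|_W\le6\xi^{1+2c_0}\le\xi^{1+c_0}=\xi_{\ell+1}. \tag{12}$$

Consider the signed measure $\sum_ib_i\,\delta_i\otimes\nu$ on pairs $(i,x)$. Its total mass is zero, because $\nu(\Omega)=0$. So its positive and negative parts have the same mass $\alpha$, and by (10),
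$$\alpha\le\Lambda^N\xi\le\sqrt\xi.$$
Let $\sigma^0$ and $\sigma^1$ be the images of the positive and negative parts, respectively, under $(i,x)\mapsto y_{z_i,x}$. These are positive measures on baselines that satisfy (a). Define
$$\pi_{\ell+1}^\theta=\frac{\pi_\ell^\theta\otimes\delta_{w_*\kappa}+\delta_{(0,\dots,0)}\otimes\sigma^\theta}{1+\alpha}.$$

In the first component, node $\ell+1$ has law $\int Q(y_{1,x})\,\nu_\ell^\theta(dx)$. In the second component, nodes $0,\dots,\ell$ have zero baselines and are never infected, so node $\ell+1$ responds to its own baseline alone. It follows that
$$\nu_{\ell+1}^1-\nu_{\ell+1}^0=\frac{\Psi(1)+\int Q\,d\sigma^1-\int Q\,d\sigma^0}{1+\alpha}=\frac{\Psi(1)-\sum_ib_i\Psi(z_i)}{1+\alpha}.$$
By (12), this has norm at most $\xi_{\ell+1}$. The induction is complete, and $\pi^\theta=\pi_r^\theta$ satisfies (a) and (d).

For small $\gamma$, we have $\sum_{\ell\ge1}\sqrt{\xi_\ell}\le1/20$. This bounds the total probability of the second components, which proves (b).

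For (c), note that $y_{z_i,x}$ vanishes after time $\operatorname{end}(x)+1$. By the definition of $W$, the second component added at step $\ell$ gives mass at most
$$\Lambda^N\xi_\ell\,e^{-(s-1)/4}\le\sqrt{\xi_\ell}\,e^{-(s-1)/4}$$
to baselines that are nonzero after time $s$. The sum of these bounds over $\ell$ is at most $e^{-s/4}$. ∎
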